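\documentclass{article}

\usepackage{amsmath, amsthm, amssymb}
\usepackage{natbib}
\usepackage[margin=1.3in]{geometry}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ff}{\mathcal{F}}
\newcommand{\nn}{\mathcal{N}}
\newcommand{\good}{\mathcal{G}}
\newcommand{\risk}{\mathcal{M}}
\newcommand{\norm}[1]{\lVert #1 \rVert}
\newcommand{\ip}[2]{\langle #1, \, #2 \rangle}
\DeclareMathOperator{\Imb}{Imb}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\Real}{Re}
\DeclareMathOperator*{\argmin}{argmin}

\theoremstyle{plain}
\newtheorem{theo}{Theorem}

\title{Debiased Inference in Single-Index Models \\ with Convex Index Classes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We study binary single-index models with a known analytic link and a bounded index. A treatment with an unknown, non-degenerate distribution enters the index linearly, and the rest of the index lies in a known convex class. We show that $\sqrt{n}$-consistent estimation is possible for all fixed designs if and only if this class does not shatter $n$ points at scale $n^{-1/2}$, up to logarithmic factors in both quantities. The condition does not involve the link, and it can hold when the regression function is not estimable at any polynomial rate. The result covers the treatment coefficient, and the average partial effect over all but a vanishing fraction of the sample. Our estimator is not computationally efficient.
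\end{abstract}

\paragraph{Introduction}
A standard route to inference in high dimensions is to fit a pilot regression and then remove its first-order bias using weighted residuals \citep{athey2018,chernozhukov2018,javanmard2014}. \citet{hw2018} take this route for average partial effects in single-index models. They point out that the theory of optimal weighting rests on convexity of the class of regression functions, and that a link function destroys this convexity. Their remedy is to linearize the link around the pilot. The Taylor remainder is of the order of the pilot's squared error, so the pilot has to converge faster than $n^{-1/4}$. Linear models impose no such requirement: least squares can be $\sqrt{n}$-consistent for one coefficient in the presence of $n/2$ controls.

This note asks how much is really lost along with convexity. We show that, in the worst case over designs and up to logarithmic factors, an analytic link costs nothing, whatever the convex class of indices. The argument has two parts. First, we show that the $n^{-1/4}$ rate is only needed modulo a linear subspace, whose dimension may be nearly $n$. Second, we show that every convex class of sufficiently small entropy has such a subspace. The first part does not use convexity. It also gives $\sqrt{n}$-consistent inference in sparse models that have nearly $n$ additional unrestricted controls.

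We treat the covariates $x_1, \ldots, x_n$ as fixed, and observe independent pairs $(A_i, Y_i) \in [-1,1] \times \{0,1\}$ with
\begin{equation}
\label{eq:model}
\E[Y_i \mid A_i] = \mu_i = \Psi(\eta_i), \quad \eta_i = \alpha A_i + f(x_i), \quad |\alpha| \le B/2, \quad f \in \ff.
\end{equation}
Here $\ff$ is a known class of functions bounded by $B/2$. The link $\Psi$ is known and real-analytic near $[-B,B]$, with $0 < \Psi < 1$ and $\psi = \Psi' > 0$ on that interval. This includes the logit, probit and linear probability models. The laws of the treatments $A_i$ are unknown and may differ arbitrarily across units, subject to $\operatorname{Var}[A_i] \ge \kappa$ for a known $\kappa \in (0, 3/4]$. We seek to estimate $\alpha$ and the average partial effect (APE) over a set of units $I$,
\[ \tau_I = \alpha \bar\psi_I, \qquad \bar\psi_I = \frac{1}{|I|} \sum_{i \in I} \psi(\eta_i). \]
Our $I$ will omit a vanishing fraction of units, chosen from the covariates alone. We will see that some such trimming is unavoidable in general.

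Throughout, $\ell = \log n$ and $N = \lfloor n/\ell^{14} \rfloor$; we have not optimized powers of $\ell$. Constants $c, C > 0$ depend only on $\Psi$, $B$, $\kappa$ and the function $\varphi$ below, and $n$ is assumed to exceed such a constant. Functions and products of vectors are taken coordinatewise, and $\norm{\cdot}$ is the Euclidean or operator norm. We write $P_V$ for the orthogonal projection on a subspace $V$, $P_V^\perp$ for its complement, and call the diagonal entries of $P_V$ leverages. The vector $G \in \R^n$ is standard normal.

\paragraph{Background: Convexity and the Curvature of the Link}
Let $\varphi$ be real-analytic near $[-B,B]$. If we could linearize the link at the true index, we would have the pseudo-outcomes
\begin{equation}
\label{eq:oracle}
Z_i^{\star}(\varphi) = \varphi(\eta_i) + \frac{\varphi'(\eta_i)}{\psi(\eta_i)} (Y_i - \mu_i).
\end{equation}
When $\varphi$ is the identity, these follow the linear model $\alpha A_i + f(x_i) + \text{noise}$, and for convex $\ff$ the methods of \citet{donoho1994}, \citet{armstrong2018} and \citet{hw2021} apply. When $\varphi = \psi$, their average estimates $\bar\psi_I$. Substituting a pilot $\hat\eta$ in \eqref{eq:oracle} adds a bias of order $\norm{\hat\eta - \eta}^2/n$. This is the remainder in \citet{hw2018} and in later work on sparse binary regression \citep{cai2023}. \citet{jin2025} show that a term of this kind cannot be avoided for a range of generalized regression problems when nothing is known beyond the accuracy of the pilot.

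For particular model classes, one can do better. The jackknife permits $\sqrt{n}$-consistent inference with roughly $n^{2/3}$ unrestricted parameters \citep{lin2024}, and Gaussian covariates permit proportionally many \citep{sur2019}. Higher-order corrections have been developed for smooth functionals of high-dimensional parameters \citep{chang2026,koltchinskii2023}, for fixed effects in panels and networks \citep{beyhum2026,bonhomme2024}, and for regression errors that lie close to a linear working space \citep{chernozhukovshi2026,robins2008}. To our knowledge, these results do not say which convex classes admit $\sqrt{n}$-consistent inference. The difficulty is that a convex class may be too large for the $n^{-1/4}$ rate and, like an $\ell_1$ ball, far from every linear space of manageable dimension.

\paragraph{Linearizing at the True Index}
We first construct a feasible substitute for \eqref{eq:oracle}. Its inputs are a subspace $V \subset \R^n$ with $\dim V \le N$ and a finite set $\nn \subset [-B,B]^n$, chosen so that $\eta$ is close to $\nn + V$. Let $h = \ell^{-12}$, $q = \ell^{-2}$ and $T = \lceil \ell \rceil$.

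We begin by trimming units with high leverage, in the spirit of \citet{dunagan2004}. Let $b_i$ be the rows of a matrix whose columns are an orthonormal basis of $V$, and let $\Sigma_I = n^{-2}\,\mathrm{Id} + \sum_{i \in I} b_i b_i^T$. Starting from $I = \{1, \ldots, n\}$, we delete units with $b_i^T \Sigma_I^{-1} b_i > h$, one at a time, until none is left. Each deletion reduces $\log \det \Sigma_I$ by at least $h$, and the total reduction is at most $N \log(1 + n^2)$. Thus we delete at most $3n/\ell$ units, and none if $V$ has leverages at most $h$. Let $V_I \subset \R^I$ be spanned by those left singular vectors of the matrix with rows $(b_i)_{i \in I}$ whose singular values are at least $1/n$. Then
\begin{equation}
\label{eq:trim}
V_I \text{ has leverages at most } 2h, \qquad \operatorname{dist}(v|_I, \, V_I) \le \norm{v}/n \ \text{ for all } v \in V.
\end{equation}

Next, for each $i \in I$ we draw three variables, independently given the data:
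\begin{itemize}
\item an arrival time $t_i \ge 1$, with $\PP[t_i = t] = q(1-q)^{t-1}$;
\item a smoothed outcome $Y_i'$, with density $(1 + Y_i y/12)/12$ on $[-6,6]$ and hence mean $Y_i$;
\item a complex weight $W_i$ of modulus $4$, whose argument $\vartheta \in [-\pi,\pi]$ has density $(2 + \cos\vartheta)/(4\pi)$.
\end{itemize}
By Cauchy's formula, any $H$ that is holomorphic on $\{|w| < 4\}$ and continuous on its closure satisfies
\begin{equation}
\label{eq:cauchy}
\E[H(W_i)] = H(0) + H'(0).
\end{equation}
In expectation, noise that is multiplied by $W_i$ therefore passes through an analytic function as if that function were linear. This is a relative of the imaginary Gaussian noise that \citet{stefanski1989} uses to correct for measurement error. Let $U_t = \{i \in I : t_i \ge t\}$ and $U = U_{2T+1}$, so that $U$ keeps each unit of $I$ with probability $1 - O(1/\ell)$. Let $V_t$ be the complex span of the restriction of $V_I$ to $U_t$, let $P_t$ be the projection on it, and write $P_U = P_{2T+1}$. Vectors are tacitly restricted to the index set in use. Given the first $t-1$ rounds of arrivals, the weights $\omega_{ti} = W_i 1\{t_i = t\}/q$, $i \in U_t$, are independent with mean one.

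We also need to extend the link to the complex plane. Choose a thin closed rectangle $R_0$ with $[-B,B]$ in its interior, and a constant $\lambda > 0$, such that $\Psi$ is holomorphic near $R_0$ and $|1 - \lambda\psi| \le 1 - c$ on $R_0$. Choose a closed rectangle $R_1$ with $\Psi([-B,B])$ in its interior, near which $g = \varphi \circ \Psi^{-1}$ is holomorphic. Let $\pi_0$ and $\pi_1$ be the nearest-point maps onto these rectangles, and set $\bar\Psi(z) = \Psi(\pi_0 z) + (z - \pi_0 z)/\lambda$. The map $z \mapsto z - \lambda\bar\Psi(z)$ is a strict contraction, so $\bar\Psi$ is Lipschitz and
\begin{equation}
\label{eq:monotone}
\Real \ip{\bar\Psi(z) - \bar\Psi(z')}{z - z'} \ge c\norm{z - z'}^2.
\end{equation}
For any vectors $d$ and $y$, there is a unique $z = \Lambda_t(d,y) \in d + V_t$ with $P_t(y - \bar\Psi(z)) = 0$. It is the fixed point of the contraction $z \mapsto P_t^\perp d + P_t(z - \lambda\bar\Psi(z) + \lambda y)$, and so
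\begin{equation}
\label{eq:solve}
\norm{\Lambda_t(d,y) - \Lambda_t(d',y')} \le C\norm{P_t^\perp(d - d')} + C\norm{P_t(y - y')}.
\end{equation}

We now fit a complex-valued pilot for $\mu$. Starting from the constant vector $u^0 = \Psi(0)$, we compute for $t = 1, \ldots, T$ the following quantities on $U_t$:
\begin{equation}
\label{eq:chain}
\begin{aligned}
&\tilde Y^t = u^{t-1} + \omega_t (Y' - u^{t-1}), && Q_t(d) = \max_{d' \in \nn} \big| \ip{\tilde Y^t - \bar\Psi(\Lambda_t(d, \tilde Y^t))}{e_t(d,d')} \big|, \\
&\hat d^{\,t} = \argmin_{d \in \nn} Q_t(d), && z^t = \Lambda_t(\hat d^{\,t}, \tilde Y^t), \qquad u^t = \pi_1 \bar\Psi(z^t).
\end{aligned}
\end{equation}
Here $e_t(d,d')$ is the unit vector along $P_t^\perp(d - d')$, or zero if that vector vanishes; the selection step is a minimum distance rule like that of \citet{yatracos1985}. We set $u = u^T$ and $\hat d = \hat d^{\,T}$. We obtain a second pilot $u'$ by restarting from $\Psi(0)$ and running rounds $T+1, \ldots, 2T$. As in \citet{newey2018}, using two pilots lets us work with a product of errors that are independent given the arrival times. We combine them by replacing the tangent in \eqref{eq:oracle} with a secant,
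\begin{equation}
\label{eq:secant}
Z_i(\varphi) = \Real \big\{ g(u_i) + g[u_i, u_i'] \, (Y_i - u_i) \big\}, \quad i \in U,
\end{equation}
where square brackets denote divided differences.

\begin{theo}
\label{theo:linearize}
Let $Y_1, \ldots, Y_n \in [0,1]$ be independent with means $\mu_i = \Psi(\eta_i)$, where $\eta \in [-B,B]^n$. Suppose that $\dim V \le N$ and that, for some $r \ge 1/n$,
\[ \log|\nn| \le nr \quad \text{and} \quad \min_{d \in \nn} \norm{P_V^\perp(\eta - d)}^2 \le nr. \]
Then $\E\norm{P_U^\perp(\hat d - \eta)}^2 \le Cn\ell^4 r$, and for any weights $\gamma \in [-1,1]^U$ that depend only on $U$,
\begin{equation}
\label{eq:linearize}
\E \bigg| \frac{1}{n} \sum_{i \in U} \gamma_i \big( Z_i(\varphi) - Z_i^\star(\varphi) \big) \bigg| \le C \left( \ell^4 r + \frac{1}{\ell\sqrt{n}} \right).
\end{equation}
\end{theo}

The mean squared error of a pilot in this problem is typically of order $r + \dim V/n$. The bias in \eqref{eq:linearize} involves only the first of these two terms.

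\paragraph{Balancing Modulo a Subspace}
We now return to the model \eqref{eq:model}. We identify $f$ with the vector $(f(x_i))_{i \le n}$, and write $F \subset \R^n$ for the set of such vectors. We say that $F$ has \emph{complexity $r$ modulo $V$} if it can be partitioned into at most $e^{nr}$ cells in such a way that
\begin{equation}
\label{eq:complexity}
\begin{gathered}
\sup_{s \in D} \norm{s}^2 \le nr \quad \text{and} \quad \E \sup_{s \in D} \ip{G}{s} \le nr, \\
\text{where } D = \{P_V^\perp(f - f') : f, f' \text{ are in the same cell}\}.
\end{gathered}
\end{equation}
For $V = \{0\}$, this is a version of the local complexity conditions used by \citet{hw2021}.

Let $F_0$ contain one point from each cell. We run the above construction with
\[ \nn = \{aA + f_0 : f_0 \in F_0, \ a \in n^{-1}\mathbb{Z}, \ |a| \le B/2\}, \]
choosing $R_1$ to suit both $\varphi = \mathrm{id}$ and $\varphi = \psi$, and write $\hat d = \hat a A + \hat f$. We then choose minimax balancing weights on $U$,
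\begin{equation}
\label{eq:balance}
\begin{split}
&\hat\gamma = \argmin_{\gamma \in \R^U} \big\{ \Imb(\gamma) : \ P_U\gamma = 0, \ \ip{\gamma}{A} = n, \ \norm{\gamma}_\infty \le 6/\kappa \big\}, \\
&\Imb(\gamma) = \sup_{f, f' \in F} \frac{|\ip{\gamma}{f - f'}|}{\sqrt{nr} + \norm{P_U^\perp(f - f')}}.
\end{split}
\end{equation}
Our estimators are
\[ \hat\alpha = \frac{1}{n} \sum_{i \in U} \hat\gamma_i \big( Z_i(\mathrm{id}) - \hat f_i \big), \qquad \hat\tau = \frac{\hat\alpha}{|U|} \sum_{i \in U} Z_i(\psi). \]
If \eqref{eq:balance} is infeasible, we set $\hat\gamma$, $\hat\alpha$ and $\hat\tau$ to zero.

\begin{theo}
\label{theo:inference}
In the model \eqref{eq:model}, suppose that $F$ has complexity $r \ge \ell/n$ modulo a subspace $V$ with $\dim V \le N$. Then
\begin{equation}
\label{eq:expansion}
\begin{split}
&\hat\alpha - \alpha = \frac{1}{n} \sum_{i \in U} \frac{\hat\gamma_i}{\psi(\eta_i)} (Y_i - \mu_i) + \mathrm{rem}_\alpha, \\
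&\hat\tau - \tau_I = \frac{1}{n} \sum_{i \in U} \frac{\bar\psi_I \hat\gamma_i + \alpha\psi'(\eta_i)}{\psi(\eta_i)} (Y_i - \mu_i) + \mathrm{rem}_\tau,
\end{split}
\end{equation}
where $\E|\mathrm{rem}_\alpha| + \E|\mathrm{rem}_\tau| \le C(\ell^4 r + (n\ell)^{-1/2})$. The set $I$ depends only on $V$ and omits at most $3n/\ell$ units. It omits none if $V$ has leverages at most $\ell^{-12}$.
\end{theo}

Given $A$ and $U$, the leading terms in \eqref{eq:expansion} are averages of independent, centered and bounded variables. If $\ell^4 r = o(n^{-1/2})$, each estimator is therefore $\sqrt{n}$-consistent. It is also asymptotically normal after standardization, as long as the conditional variance of its leading term is at least $c/n$. For $\hat\alpha$ this is automatic, because feasible weights have $\norm{\hat\gamma}^2 \ge n$. The variances can be estimated by plugging in $\hat\alpha$ and the point of $\Psi([-B,B])^U$ nearest to $u$, which is consistent in mean square by \eqref{eq:consistent} below.

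\paragraph{Convex Classes}
Condition \eqref{eq:complexity} may look like one sufficient condition among many. Our main result is that, for convex classes, it captures essentially everything that can be guaranteed across designs.

Let $\phi_m$ be the supremum of the scales $t \ge 0$ at which $\ff$ shatters $m$ points, in the sense that the restriction of $\ff$ to some $m$ points contains a translate of the cube $[-t,t]^m$. Define the minimax risk
\[ \risk_n(\alpha) = \sup_{x_1, \ldots, x_n} \ \inf_{\hat\alpha} \ \sup \ \E|\hat\alpha - \alpha|, \]
where the inner supremum is over $\alpha$, $f$ and the treatment laws in \eqref{eq:model}. Define $\risk_n(\tau)$ in the same way for the APE over all $n$ units. Define $\risk_n(\tau_I)$ by letting the infimum range also over sets $I$ that omit at most $3n/\ell$ units.

\begin{theo}
\label{theo:convex}
In the model \eqref{eq:model}, suppose that $\ff$ is convex. The class may vary with $n$.
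\begin{enumerate}
\item[(a)] If the design is such that $F$ can be covered by $e^N$ Euclidean balls of radius $t\sqrt{n} > 0$, then $F$ has complexity $C\ell^8 t + \ell/n$ modulo a subspace of dimension $N$. In particular, \eqref{eq:expansion} holds with $o_P(n^{-1/2})$ remainders if $t = o(n^{-1/2}\ell^{-12})$.
\item[(b)] Both $\risk_n(\alpha)$ and $\risk_n(\tau_I)$ lie between
\[ c\big( n^{-1/2} + \phi_n \big) \quad \text{and} \quad C\big( n^{-1/2} + \ell^{12} \phi_{\lfloor n/\ell^{16} \rfloor} \big). \]
\item[(c)] If $(\log\psi)'' < 0$ on $[-B,B]$, as for the logit and probit links, then
\[ c\Big( n^{-1/2} + \phi_n + \max_{m \le n} \frac{m\phi_m^2}{n} \Big) \le \risk_n(\tau) \le C\Big( n^{-1/2} + \ell^{29} \max_{m \le n} \frac{m\phi_m}{n} \Big). \]
\end{enumerate}
\end{theo}

Part (b) is the same for the linear probability model, where the regression functions form a convex class, as for any other analytic link. It is instructive to compare it with the usual condition. A pilot rate of $n^{-1/4}$ corresponds to a metric entropy of about $\sqrt{n}$ at scale $n^{-1/4}$. What matters here is the scale at which the entropy reaches nearly $n$.

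We end with some comments on the scope of these results. The upper bounds hold for every design, but the lower bounds concern the hardest fixed design; particular designs, including random ones, may be easier. The two bounds in part (c) do not match for every class, although they do match up to logarithmic factors in the convex examples below. We make no claim that the variances in \eqref{eq:expansion} are efficient. Finally, the search over $\nn$ and the powers of $\ell$ mean that our construction shows what is statistically possible, and should not be read as a practical proposal.

\paragraph{Examples}
Suppose first that each unit belongs to one of $J \le n$ groups, and that each group has its own bounded trend in a covariate in $[0,1]$, lying in a H\"older ball of order $s > 1/2$. Then $\phi_m \asymp \min\{1, (J/m)^s\}$. The lower bound comes from placing $m/J$ bumps in each group. For the upper bound, some group contains $m/J$ of the points, and a H\"older ball has entropy $O(t^{-1/s})$ at scale $t$. With evenly spread covariates, an $o(n^{-1/4})$ pilot requires $J \ll n^{1/2 - 1/(4s)}$. Theorem \ref{theo:convex}(b) shows that, up to logarithmic factors, the real limit is the square of this number, $J \asymp n^{1 - 1/(2s)}$. Monotone trends behave like $s = 1$. Without trimming, part (c) gives the worst-case rate $n^{-1/2} + (J/n)^{\min\{s,1\}}$, again up to logarithmic factors.

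If each group instead has its own intercept, then $\phi_m = B/2$ for $m \le J$, and $\phi_m = 0$ otherwise. The trimmed APE is $\sqrt{n}$-estimable for $J$ nearly as large as $n$. The untrimmed APE has worst-case error of order at least $J/n$, because of designs with many groups of size one. Thus trimming cannot be dropped from part (b).

Finally, suppose that $\ff$ consists of those functions, bounded by $B/2$, that are linear combinations of at most $N$ fixed controls and of any $k \ge 1$ out of $p$ further covariates. This class is not convex, but Theorem \ref{theo:inference} applies with $V$ the span of the controls. The set $P_V^\perp F$ lies in a union of at most $p^k$ balls of dimension $k$ and radius $B\sqrt{n}$. Cutting these into cells of diameter $1/n$ shows that we may take $r = Ck\log(np)/n$. We obtain \eqref{eq:expansion} with negligible remainders whenever
\[ k \log(np) = o\big( \sqrt{n}/\ell^4 \big). \]
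Up to logarithmic factors, this is the sparsity condition of \citet{hw2018}. Here, however, there may be nearly $n$ additional controls, and no eigenvalue condition is placed on the covariates. For instance, in a balanced panel with at least $2\ell^{14}$ periods, the controls may be individual fixed effects, and then no observation is trimmed. This gives an alternative to the correlated random effects used by \citet{wooldridge2020}, provided the treatment has the independent variation assumed in \eqref{eq:model}.

\paragraph{Proof of Theorem \ref{theo:linearize}.}
We use Gaussian concentration, Sudakov's inequality, and the symmetrization and contraction inequalities in their standard forms \citep{ledoux1991}. We also use the matrix Hoeffding inequality \citep[Theorem 1.3]{tropp2012}: if the $X_i$ are independent centered symmetric matrices of size at most $n$, and $X_i^2 \preceq K_i$ for fixed $K_i$, then
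\[ \PP\Big[ \big\| \textstyle\sum_i X_i \big\| \ge s \Big] \le 2n\exp\Big( -s^2 \big/ \big( 8 \big\| \textstyle\sum_i K_i \big\| \big) \Big). \]

We start with the arrival times. Apply this inequality to the matrices $(1\{i \in U\} - \PP[i \in U]) \, p_i p_i^T$, where the $p_i$ are the columns of $P_{V_I}$. By \eqref{eq:trim}, except with probability $n^{-30}$, we have $\norm{v|_U}^2 \ge \norm{v}^2/2$ for all $v \in V_I$. On this event, $P_1, \ldots, P_{2T+1}$ all have leverages at most $4h$. Next, let
\[ M_t = P_t \diag\big( (1 - \omega_t)\psi(\eta) \big) P_t. \]
Condition on a set $U_t$ for which the leverages are at most $4h$. The same inequality applies to the real and imaginary parts of $M_t$, with $\norm{\sum_i K_i} \le Ch/q^2$, and gives $\norm{M_t} \le 1/\ell$ except with probability $n^{-30}$. Call the arrival times \emph{good} if all these leverage bounds hold and, conditionally on the times, $\max_{t \le 2T} \norm{M_t} \le 1/\ell$ except with probability $n^{-10}$. By Markov's inequality, the times are good except with probability $n^{-10}$.

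Our second step is to study an oracle version of \eqref{eq:chain}. It starts from $\zeta^0 = \eta$ and $v^0 = \mu$, and uses $\eta$ in place of $\hat d^{\,t}$:
\begin{equation}
\label{eq:reference}
\zeta^t = \Lambda_t\big( \eta, \ v^{t-1} + \omega_t(Y' - v^{t-1}) \big), \qquad v^t = \pi_1\bar\Psi(\zeta^t).
\end{equation}
Fix good arrival times and let $\rho = \ell^{-3}$. We claim that there is an event $\good$ of conditional probability at least $1 - n^{-8}$ with two properties. First, on $\good$ we have $\max_{t \le T} \norm{\zeta^t - \eta}_\infty \le \rho$. Second, for any fixed functions $H_i$ that are holomorphic near $R_1$, with $H_i(\mu_i) = 0$ and $|H_i'| \le a_i$ on $R_1$,
\begin{equation}
\label{eq:conformal}
\PP\bigg[ \good \ \text{ and } \ \Big| \sum_{i \in U_t} H_i(v_i^t) \Big| > Cs\norm{a}/q \bigg] \le 4e^{-s^2} \quad \text{for all } s \ge 1, \ t \le T.
\end{equation}
In other words, analytic functions of the oracle iterates have essentially no bias.

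To prove this claim, view \eqref{eq:reference} as a function of the inputs $\xi = (w_i, y_i)_{i : t_i \le T}$, where $|w_i| \le 4$ and $y_i \in [-6,6]$ stand in for $W_i$ and $Y_i'$. For $j = 1, 2$, let $\good_j$ be the set of inputs for which $\norm{M_t} \le j/\ell$ and $\norm{\zeta^t - \eta}_\infty \le j\rho$ for all $t \le T$. On $\good_2$, the maps $\pi_0$ and $\pi_1$ are evaluated in the interiors of their rectangles, where they are the identity.

Consider two inputs $\xi$ and $\tilde\xi$ whose iterates $\zeta^{t-1}$ and $\tilde\zeta^{t-1}$ are both within $2\rho$ of $\eta$ in every coordinate, and suppose that $\norm{M_t} \le 2/\ell$ for $\xi$. The difference $\zeta^{t-1} - \tilde\zeta^{t-1}$ lies in $V_t$, and coordinatewise
\[ v^{t-1} - \tilde v^{t-1} = (\psi(\eta) + O(\rho)) \, (\zeta^{t-1} - \tilde\zeta^{t-1}). \]
The second arguments of $\Lambda_t$ in \eqref{eq:reference} differ by $(1 - \omega_t)(v^{t-1} - \tilde v^{t-1})$ plus a vector of norm at most $C\norm{\xi - \tilde\xi}/q$. Thus \eqref{eq:solve} gives
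\begin{equation}
\label{eq:stable}
\begin{split}
\norm{\zeta^t - \tilde\zeta^t} &\le C\big( \norm{M_t} + \rho/q \big) \norm{\zeta^{t-1} - \tilde\zeta^{t-1}} + C\norm{\xi - \tilde\xi}/q \\
&\le \tfrac{1}{2} \norm{\zeta^{t-1} - \tilde\zeta^{t-1}} + C\norm{\xi - \tilde\xi}/q.
\end{split}
\end{equation}
Moreover, $\norm{\zeta^t - \tilde\zeta^t}_\infty \le 2\sqrt{h} \, \norm{\zeta^t - \tilde\zeta^t}$ by the leverage bound. This has two consequences.
\begin{enumerate}
\item[(i)] On $\good_2$, each $\zeta^t$ is a $C/q$-Lipschitz function of $\xi$, and each of its coordinates is $C\ell^{-4}$-Lipschitz.
\item[(ii)] If $\xi \in \good_1$ and $\tilde\xi$ differs from $\xi$ in a single unit, then $\tilde\xi \in \good_2$. Indeed, $M_t$ moves by at most $Ch/q \le 1/\ell$, and induction on $t$ in \eqref{eq:stable} shows that each coordinate of $\zeta^t$ moves by at most $C\ell^{-4} \le \rho$.
\end{enumerate}

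Now let $\Xi(\xi)$ denote either a coordinate $\zeta_i^t - \eta_i$ or a sum $\sum_i H_i(v_i^t)$. We extend $\Xi$ from $\good_2$ to all inputs, at most doubling its Lipschitz constant and its supremum; this can be done by extending and truncating its real and imaginary parts. Number the units with $t_i \le T$ as $1, 2, \ldots$, and define hybrid inputs $\xi^k$ in the manner of Lindeberg: all weights equal $W_i$, while $y_i = Y_i'$ for $i \le k$ and $y_i = \mu_i$ for $i > k$. The variables $Y_i'$ and the arguments of the $W_i$ are independent, and have densities bounded below on bounded intervals. Each $\xi^k$ is therefore a $C$-Lipschitz image of a standard normal vector, and Gaussian concentration applies to $\Xi(\xi^k)$.

We show by induction on $k$ that, for every such $\Xi$,
\begin{equation}
\label{eq:induction}
\PP[\xi^k \notin \good_1] \le (k+1)n^{-10}, \qquad |\E\,\Xi(\xi^k)| \le (k+1)^2 n^{-10} \sup|\Xi|.
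\end{equation}
When $k = 0$, we have $\zeta^t = \eta$ for all $t$, whatever the weights, and \eqref{eq:induction} follows from the definition of good times. Suppose that it holds for $k - 1$. Let $\mathcal{E}$ be the event, determined by the inputs of units other than $k$, that every choice of $(w_k, y_k)$ leads to a point of $\good_2$. By (ii), $\mathcal{E}$ contains the event $\{\xi^{k-1} \in \good_1\}$.

On $\mathcal{E}$, the recursion \eqref{eq:reference} involves only holomorphic functions. The Jacobian of the equation defining $\zeta^t$ is $P_t \diag(\psi(\zeta^t)) P_t$, which is invertible on $V_t$ because $\Real\psi > 0$ on $R_0$. By the implicit function theorem, $\Xi$ is thus holomorphic in $w_k$ on the open disc, and it is continuous on the closed disc. Furthermore, unit $k$ enters the recursion only through the pair $(w_k, w_k y_k)$, and the iterates are holomorphic in this pair near $(0,0)$. So the value of $\Xi$ at $w_k = 0$ does not depend on $y_k$, and its derivative in $w_k$ there is affine in $y_k$. By \eqref{eq:cauchy}, the average of $\Xi$ over $W_k$ is affine in $y_k$. Since $\E Y_k' = \mu_k$, we find that
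\[ \E[\Xi(\xi^k) 1_{\mathcal{E}}] = \E[\Xi(\xi^{k-1}) 1_{\mathcal{E}}]. \]
The unrestricted means therefore differ by at most $2kn^{-10}\sup|\Xi|$, which gives the second bound in \eqref{eq:induction}. Apply this bound to the extended coordinates. They have means at most $\rho/2$ in modulus and are $C\ell^{-4}$-Lipschitz, so all of them are at most $\rho$ in modulus except with probability $CnTe^{-c\ell^2} \le n^{-10}$. If this happens and $\xi^{k-1} \in \good_1$, then $\xi^k \in \good_2$, the extensions agree with the actual coordinates, and $\xi^k \in \good_1$ because the matrices $M_t$ are the same for all hybrids. This completes the induction.

The last hybrid is the actual input, and we let $\good$ be the event that it lies in $\good_1$. For $\Xi = \sum_i H_i(v_i^t)$, the supremum is at most $C\sqrt{n}\norm{a}$ and the Lipschitz constant is at most $C\norm{a}/q$. Hence \eqref{eq:induction} and Gaussian concentration give \eqref{eq:conformal}.

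Our third step is to show that the actual iterates track the oracle ones. We no longer fix the arrival times. By assumption and \eqref{eq:trim}, there is a fixed $d^\star \in \nn$ with $\norm{P_t^\perp(d^\star - \eta)} \le C\sqrt{nr}$ for all $t$. Write $z^\star = \Lambda_t(d^\star, \tilde Y^t)$. The vector $\bar\Psi(z^t) - \bar\Psi(z^\star)$ is orthogonal to $V_t$, and $P_t^\perp(z^t - z^\star) = P_t^\perp(\hat d^{\,t} - d^\star)$. Thus \eqref{eq:monotone} gives
\[ c\norm{z^t - z^\star} \le Q_t(\hat d^{\,t}) + Q_t(d^\star) \le 2Q_t(d^\star). \]
By the triangle inequality, $Q_t(d^\star) \le E_1 + E_2 + C\norm{z^\star - \zeta^t}$, and by \eqref{eq:solve}, $\norm{z^\star - \zeta^t} \le C(\sqrt{nr} + E_3)$, where
\[ \begin{gathered}
E_1 = \max_{d \in \nn} |\ip{\tilde Y^t - \mu}{e_t(d^\star, d)}|, \qquad E_2 = \max_{d \in \nn} |\ip{\bar\Psi(\zeta^t) - \mu}{e_t(d^\star, d)}|, \\
E_3 = \big\| P_t\big( (1 - \omega_t)(u^{t-1} - v^{t-1}) \big) \big\|.
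\end{gathered} \]
Each of these is always at most $C\sqrt{n}/q$, so events of probability $O(n^{-8})$ contribute negligibly to their second moments. Given the first $t - 1$ rounds, the coordinates of $\tilde Y^t - \mu$ are independent, centered and bounded by $C/q$, and the directions $e_t$ are fixed. Hoeffding's inequality and a union bound give $\E E_1^2 \le Cnr/q^2$. The same bound for $E_2$ follows from \eqref{eq:conformal} with affine functions $H_i$, because the directions are also fixed given the arrival times. Finally, given the first $t - 1$ rounds, the variables $1 - \omega_{ti}$ are independent and centered with second moments at most $16/q$. When the leverages are at most $4h$, the conditional mean of $E_3^2$ is thus at most $64(h/q)\norm{u^{t-1} - v^{t-1}}^2$. Altogether,
\[ \E\norm{z^t - \zeta^t}^2 \le Cn\ell^4 r + C\ell^{-10} \, \E\norm{u^{t-1} - v^{t-1}}^2. \]
Since $\norm{u^t - v^t} \le C\norm{z^t - \zeta^t}$ and $\norm{u^0 - v^0}^2 \le Cn$, iterating $T$ times yields
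\begin{equation}
\label{eq:coupling}
\E\norm{z^T - \zeta^T}^2 + \E\norm{u - v}^2 \le Cn\ell^4 r, \quad \text{where } v = v^T.
\end{equation}
The first claim of the theorem follows, as $\norm{P_U^\perp(\hat d - \eta)} \le \norm{P_T^\perp(\hat d - \eta)} \le \norm{z^T - \zeta^T}$. Because $\norm{v - \mu}_\infty \le C\rho$ on $\good$, we also have
\begin{equation}
\label{eq:consistent}
\E\norm{u - \mu} + \E\norm{v - \mu} \le C\sqrt{n} \, \big( \rho + \ell^2\sqrt{r} \big).
\end{equation}
The same statements hold for the second pilot $u'$ and its oracle version $v'$.

It remains to bound the error of the secant. By Newton's interpolation formula, $Z_i(\varphi) - Z_i^\star(\varphi)$ is the real part of
\[ \big( g[u_i, u_i'] - g'(\mu_i) \big)(Y_i - \mu_i) - \beta_i(u_i, u_i'), \qquad \beta_i(z,z') = g[z, z', \mu_i] \, (z - \mu_i)(z' - \mu_i). \]
Given the arrival times, the outcomes on $U$ are independent of both pilots. The $\gamma$-weighted sum of the first terms therefore has expected modulus at most $C\E(\norm{u - \mu} + \norm{u' - \mu})$. For the second terms, the mixed partial derivative of $\beta_i$ is bounded on the convex set $R_1^2$, so
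\[ \big| \beta_i(u_i, u_i') - \beta_i(v_i, u_i') - \beta_i(u_i, v_i') + \beta_i(v_i, v_i') \big| \le C|u_i - v_i| \, |u_i' - v_i'|. \]
By \eqref{eq:coupling}, the sum of the right-hand sides has mean at most $Cn\ell^4 r$. Each of the three remaining terms has an oracle argument. Given the arrival times, $(u,v)$ is independent of $(u',v')$. We may thus condition on $u'$ and apply \eqref{eq:conformal} to $H_i = 1\{i \in U\} \gamma_i \beta_i(\cdot, u_i')$, with $a_i = C \, 1\{i \in U\} |u_i' - \mu_i|$. This gives
\[ \E\Big| \sum_{i \in U} \gamma_i \beta_i(v_i, u_i') \Big| \le C\E\norm{u' - \mu}/q + Cn^{-7}, \]
and the other two terms are handled in the same way. Using \eqref{eq:consistent}, the left-hand side of \eqref{eq:linearize} is at most $C(\ell^4 r + \ell^{-1} n^{-1/2} + \ell^4\sqrt{r/n})$. Since $r \ge 1/n$, this is the claimed bound. \qed

\paragraph{Proof of Theorem \ref{theo:inference}.}
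We start by exhibiting a good candidate for \eqref{eq:balance}. The set $U$ is independent of $A$. Except with probability $O(1/n)$, we have $|U| \ge n(1 - C/\ell)$ and $P_U$ has leverages at most $4h$; fix such a $U$. Let $\nu = (A_i - \E A_i)_{i \in U}$. By Hoeffding's inequality, except with probability $O(1/n)$, we have $\norm{P_U\nu}_\infty \le 1/\ell$ and
\[ \ip{P_U^\perp\nu}{A} = \norm{\nu}^2 - \norm{P_U\nu}^2 + \ip{\nu}{P_U^\perp \E A} \ge \kappa n/2. \]
On this event, $\gamma^\star = nP_U^\perp\nu/\ip{P_U^\perp\nu}{A}$ is feasible, and so $\Imb(\hat\gamma) \le C\Imb(P_U^\perp\nu)$. All the terms in \eqref{eq:expansion} are bounded, so we may ignore the exceptional events.

To bound this imbalance, let $L_1$ be the maximum of $|\ip{\nu}{e}|$ over unit vectors $e$ along $P_U^\perp(f_0 - f_0')$ with $f_0, f_0' \in F_0$, taking $L_1 = 0$ if there are none. Let $L_2 = \sup_{s \in D} \ip{\nu}{P_U^\perp s}$. If $f_0 \in F_0$ is in the cell of $f$, then by \eqref{eq:trim}, $P_U^\perp(f - f_0)$ is within $B/\sqrt{n}$ of $P_U^\perp s$ for some $s \in D$. Decomposing any difference $f - f'$ in this way gives
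\[ |\ip{P_U^\perp\nu}{f - f'}| \le L_1 \big( \norm{P_U^\perp(f - f')} + C\sqrt{nr} \big) + 2L_2 + C. \]
Hoeffding's inequality gives $\E L_1^2 \le Cnr$. By symmetrization and contraction, we may replace $\nu$ by $G$ in $\E L_2^2$ at the cost of a constant factor. We may then drop the projection and the restriction to $U$ by Jensen's inequality. Thus \eqref{eq:complexity} and Gaussian concentration give $\E L_2^2 \le C(nr)^2$, and we conclude that $\E\Imb(P_U^\perp\nu)^2 \le Cnr$.

Our second step is to bound the bias of $\hat\alpha$. Conditionally on $A$, Theorem \ref{theo:linearize} applies with $Cr$ in place of $r$ and with the weights $\kappa\hat\gamma/6$. Since $\ip{\hat\gamma}{A} = n$, it shows that the first expansion in \eqref{eq:expansion} holds up to an additional term $b/n$, where $b = \ip{\hat\gamma}{f - \hat f}$. Let $\Delta = \norm{P_U^\perp(\hat d - \eta)}$. The constraints in \eqref{eq:balance} imply that
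\[ n|\alpha - \hat a| = |\ip{\hat\gamma}{\eta - \hat d} - b| \le C\sqrt{n}\,\Delta + |b|, \]
and hence that $\norm{P_U^\perp(f - \hat f)} \le \Delta + \sqrt{n}\,|\alpha - \hat a| \le C\Delta + |b|/\sqrt{n}$. Therefore
\[ |b| \le \Imb(\hat\gamma) \big( \sqrt{nr} + C\Delta + |b|/\sqrt{n} \big). \]
If $\Imb(\hat\gamma) \le \sqrt{n}/2$, we absorb the last term on the left. Otherwise, we use $|b| \le Cn \le C\Imb(\hat\gamma)^2$. In both cases $|b| \le C(\Imb(\hat\gamma)^2 + nr + \Delta^2)$, so $\E|b|/n \le C\ell^4 r$.

Finally, we turn to $\hat\tau$. The sum $\sum_{i \in U}(\psi(\eta_i) - \bar\psi_I)$ has mean zero and variance at most $Cn/\ell$. Applying Theorem \ref{theo:linearize} with $\varphi = \psi$ and unit weights, and using $|U| = n(1 + O(1/\ell))$, we get
\begin{equation}
\label{eq:psibar}
\E \bigg| \frac{1}{|U|} \sum_{i \in U} Z_i(\psi) - \bar\psi_I - \frac{1}{n} \sum_{i \in U} \frac{\psi'(\eta_i)}{\psi(\eta_i)} (Y_i - \mu_i) \bigg| \le C\big( \ell^4 r + (n\ell)^{-1/2} \big).
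\end{equation}
We multiply this expansion by the one for $\hat\alpha$. All terms are bounded, and the product of the two linear terms has expected modulus $O(1/n)$. This gives the second line of \eqref{eq:expansion}. \qed

\paragraph{Proof of Theorem \ref{theo:convex}.}
Part (a) uses a classical tool of convex geometry, the $\ell$-position of \citet{figiel1979}, together with Pisier's bound on the $K$-convexity constant \citep[see][Chapters 2 and 3]{pisier1989}. These results say that for any symmetric convex body $K \subset \R^n$ with associated norm $\norm{\cdot}_K$, there is a positive definite matrix $S$ such that
\begin{equation}
\label{eq:pisier}
\E\norm{SG}_K \le 1 \quad \text{and} \quad \E\sup_{y \in K} \ip{S^{-1}G}{y} \le Cn\log n.
\end{equation}
We take $K$ to be the sum of the closure of $F - F$ and the Euclidean ball of radius $t\sqrt{n}$. This is where we need convexity. Let $s_1 \ge \ldots \ge s_n$ be the eigenvalues of $S$, and let $V$ be spanned by its top $N$ eigenvectors.

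By \eqref{eq:pisier}, $SG \in 2K$ with probability at least $1/2$. The set $2K$ can be covered by $e^{2N}$ balls of radius $6t\sqrt{n}$, so one of them contains $SG$ with probability at least $e^{-2N}/2$. Now project this ball on $V$. The density of $P_V SG$ is at most $(2\pi s_N^2)^{-N/2}$, and an $N$-dimensional ball of radius $R$ has volume at most $(2\pi eR^2/N)^{N/2}$. Hence
\[ \frac{e^{-2N}}{2} \le \left( \frac{36\,e\,t^2 n}{N s_N^2} \right)^{N/2}, \quad \text{and so} \quad s_N \le Ct\sqrt{n/N} \le C\ell^7 t. \]
The covariance of $P_V^\perp G$ is dominated by that of $s_N S^{-1}G$. By Jensen's inequality and \eqref{eq:pisier},
\[ \E\sup_{f, f' \in F} \ip{G}{P_V^\perp(f - f')} \le Cs_N n\ell \le nr_0 \quad \text{for } r_0 = C\ell^8 t. \]
By Sudakov's inequality, $P_V^\perp F$ can then be covered by $e^{Cnr_0}$ balls of radius $\sqrt{nr_0}$. The induced partition of $F$ satisfies \eqref{eq:complexity} with $r = Cr_0$, and hence with any larger $r$. This proves (a).

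Our second step is to prove the upper bounds in (b) and (c). \citet[Theorem 1]{mendelson2003} show that, for a class of functions bounded by one and any probability measure, the $L_2$ covering number at scale $t < 1$ is at most $(2/t)^{C v(ct)}$, where $v(t)$ is the fat-shattering dimension at scale $t$. If a convex class fat-shatters $m$ points at scale $t$, a separating hyperplane argument shows that its restriction to those points contains a cube of side at least $t$. So let $m = \lfloor n/\ell^{16} \rfloor$ and $t = C\phi_m + 1/n$. For any design, $F$ can be covered by $e^{Cm\ell} \le e^N$ balls of radius $t\sqrt{n}$. Part (a) and Theorem \ref{theo:inference} now give the upper bound in (b).

For (c), we also need to estimate the sum of $\psi(\eta_i)$ over the trimmed units. We apply the same construction to these units, then to the units that it trims in turn, and so on. This produces samples of sizes $n_0 = n$ and $n_{j+1} \le n_j/2$. We stop once at most $n^{1/4}$ units remain, and ignore those. Let $m_j = \lfloor n_j/\log^{16} n_j \rfloor$. By \eqref{eq:psibar}, stage $j$ estimates the sum of $\psi(\eta_i)$ over the units it retains with expected error at most
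\[ C\big( \sqrt{n_j} + n_j \ell^{12} \phi_{m_j} \big) \le C\Big( \sqrt{n_j} + \ell^{28} \max_{m \le n} m\phi_m \Big). \]
Summing over the $O(\ell)$ stages, dividing by $n$ and multiplying by $\hat\alpha$ gives the upper bound in (c).

Our last step is to prove the lower bounds. The term $n^{-1/2}$ comes from the usual comparison of $\alpha = 0$ with $\alpha = c/\sqrt{n}$. For the other terms, take $m \le n$ points on which $\ff$ contains the cube with center $f^0$ and half-side $\phi_m/2 > 0$, and place one unit at each. Under the null, $(\alpha, f) = (\alpha_0, f^0)$ and the $A_i$ are fair signs. Under the alternative, we draw independent fair signs $\epsilon_i$ and $\epsilon_i'$, and set
\[ \PP[A_i = \epsilon_i] = \tfrac{3}{4}, \quad \PP[A_i = -\epsilon_i] = \tfrac{1}{4}, \quad \alpha = \alpha_0 + \delta, \quad f_i = f_i^0 + \theta_i(\epsilon_i) + \sigma\epsilon_i'. \]
We choose the two numbers $\theta_i(\pm 1)$ so that, for $a = \pm 1$,
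\[ \E\Big[ \tfrac{3}{4} \Psi\big( \alpha a + f_i^0 + \theta_i(a) + \sigma\epsilon_i' \big) + \tfrac{1}{4} \Psi\big( \alpha a + f_i^0 + \theta_i(-a) + \sigma\epsilon_i' \big) \Big] = \Psi(\alpha_0 a + f_i^0). \]
At $\delta = \sigma = 0$, these equations are solved by $\theta_i = 0$, and their Jacobian in $\theta_i$ has a uniformly bounded inverse. By the implicit function theorem, for $0 \le \delta, \sigma \le c\phi_m$ they have a solution with $|\theta_i| \le C(\delta + \sigma)$, which keeps $f$ in the cube. Once we average over the signs, the data have exactly the same law under both hypotheses. Any estimator then has the same mean under both. Its two risks thus sum to at least the difference between the means of the estimand.

First take $m = n$, $\alpha_0 = \sigma = 0$ and $\delta = c\phi_n$. Then $\alpha$ and every $\tau_I$ vanish under the null, and are at least $c\phi_n$ under the alternative. This gives the term $\phi_n$ in (b) and (c).

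Next take $2 \le m \le n$, $\alpha_0 = B/2$, $\delta = 0$ and $\sigma = c\phi_m$. We perturb only the first $m - 1$ units, and place all the others at the $m$-th point, where they follow the null. The function $g = \psi \circ \Psi^{-1}$ has $g'' \circ \Psi = (\log\psi)''/\psi \le -c$. For a perturbed unit, conditionally on $A_i$, the variable $\mu_i$ has the same mean as under the null and has variance at least $c\sigma^2$. The mean of $\psi(\eta_i) = g(\mu_i)$ therefore drops by at least $c\sigma^2$, and the mean of the untrimmed APE drops by at least $cm\phi_m^2/n$. For $m = 1$ this term is $O(1/n)$, and so is already accounted for. This proves the lower bound in (c). \qed

\begin{thebibliography}{99}
\small

\bibitem[Armstrong and Koles\'ar(2018)]{armstrong2018}
T.~B. Armstrong and M.~Koles\'ar. Optimal inference in a class of regression models. \emph{Econometrica}, 86(2), 2018.

\bibitem[Athey et~al.(2018)]{athey2018}
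S.~Athey, G.~W. Imbens, and S.~Wager. Approximate residual balancing: Debiased inference of average treatment effects in high dimensions. \emph{Journal of the Royal Statistical Society, Series B}, 80(4), 2018.

\bibitem[Beyhum et~al.(2026)]{beyhum2026}
J.~Beyhum, G.~Dhaene, C.~Pakel, and M.~Weidner. Approximate operator inversion for average effects in nonlinear panel models. arXiv:2605.05037, 2026.

\bibitem[Bonhomme et~al.(2024)]{bonhomme2024}
S.~Bonhomme, K.~Jochmans, and M.~Weidner. A Neyman-orthogonalization approach to the incidental parameter problem in likelihood models. arXiv:2412.10304, 2024.

\bibitem[Cai et~al.(2023)]{cai2023}
T.~T. Cai, Z.~Guo, and R.~Ma. Statistical inference for high-dimensional generalized linear models with binary outcomes. \emph{Journal of the American Statistical Association}, 118, 2023.

\bibitem[Chang and Kuchibhotla(2026)]{chang2026}
W.~Chang and A.~K. Kuchibhotla. Sharp debiasing for smooth functional estimation in Banach spaces. arXiv:2604.01470, 2026.

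\bibitem[Chernozhukov and Shi(2026)]{chernozhukovshi2026}
V.~Chernozhukov and C.~Shi. Higher-order deep debiasing for nonlinear functionals of regression. arXiv:2612.28523, 2026.

\bibitem[Chernozhukov et~al.(2018)]{chernozhukov2018}
V.~Chernozhukov, D.~Chetverikov, M.~Demirer, E.~Duflo, C.~Hansen, W.~Newey, and J.~Robins. Double/debiased machine learning for treatment and structural parameters. \emph{The Econometrics Journal}, 21(1), 2018.

\bibitem[Donoho(1994)]{donoho1994}
D.~L. Donoho. Statistical estimation and optimal recovery. \emph{The Annals of Statistics}, 22(1), 1994.

\bibitem[Dunagan and Vempala(2004)]{dunagan2004}
J.~Dunagan and S.~Vempala. Optimal outlier removal in high-dimensional spaces. \emph{Journal of Computer and System Sciences}, 68(2), 2004.

\bibitem[Figiel and Tomczak-Jaegermann(1979)]{figiel1979}
T.~Figiel and N.~Tomczak-Jaegermann. Projections onto Hilbertian subspaces of Banach spaces. \emph{Israel Journal of Mathematics}, 33, 1979.

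\bibitem[Hirshberg and Wager(2018)]{hw2018}
D.~A. Hirshberg and S.~Wager. Debiased inference of average partial effects in single-index models. arXiv:1811.02547, 2018.

\bibitem[Hirshberg and Wager(2021)]{hw2021}
D.~A. Hirshberg and S.~Wager. Augmented minimax linear estimation. \emph{The Annals of Statistics}, 49(6), 2021.

\bibitem[Javanmard and Montanari(2014)]{javanmard2014}
A.~Javanmard and A.~Montanari. Confidence intervals and hypothesis testing for high-dimensional regression. \emph{Journal of Machine Learning Research}, 15, 2014.

\bibitem[Jin and Syrgkanis(2025)]{jin2025}
J.~Jin and V.~Syrgkanis. Sharp structure-agnostic lower bounds for general linear functional estimation. arXiv:2512.17341, 2025.

\bibitem[Koltchinskii and Li(2023)]{koltchinskii2023}
V.~Koltchinskii and M.~Li. Functional estimation in high-dimensional and infinite-dimensional models. arXiv:2310.16129, 2023.

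\bibitem[Ledoux and Talagrand(1991)]{ledoux1991}
M.~Ledoux and M.~Talagrand. \emph{Probability in Banach Spaces}. Springer, 1991.

\bibitem[Lin et~al.(2024)]{lin2024}
L.~Lin, F.~Su, W.~Mou, P.~Ding, and M.~J. Wainwright. When is it worthwhile to jackknife? Breaking the quadratic barrier for Z-estimators. arXiv:2411.02909, 2024.

\bibitem[Mendelson and Vershynin(2003)]{mendelson2003}
S.~Mendelson and R.~Vershynin. Entropy and the combinatorial dimension. \emph{Inventiones Mathematicae}, 152, 2003.

\bibitem[Newey and Robins(2018)]{newey2018}
W.~K. Newey and J.~M. Robins. Cross-fitting and fast remainder rates for semiparametric estimation. arXiv:1801.09138, 2018.

\bibitem[Pisier(1989)]{pisier1989}
G.~Pisier. \emph{The Volume of Convex Bodies and Banach Space Geometry}. Cambridge University Press, 1989.

\bibitem[Robins et~al.(2008)]{robins2008}
J.~Robins, L.~Li, E.~Tchetgen Tchetgen, and A.~van~der Vaart. Higher order influence functions and minimax estimation of nonlinear functionals. In \emph{Probability and Statistics: Essays in Honor of David A. Freedman}. IMS, 2008.

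\bibitem[Stefanski(1989)]{stefanski1989}
L.~A. Stefanski. Unbiased estimation of a nonlinear function of a normal mean with application to measurement error models. \emph{Communications in Statistics: Theory and Methods}, 18(12), 1989.

\bibitem[Sur and Cand\`es(2019)]{sur2019}
P.~Sur and E.~J. Cand\`es. A modern maximum-likelihood theory for high-dimensional logistic regression. \emph{Proceedings of the National Academy of Sciences}, 116(29), 2019.

\bibitem[Tropp(2012)]{tropp2012}
J.~A. Tropp. User-friendly tail bounds for sums of random matrices. \emph{Foundations of Computational Mathematics}, 12(4), 2012.

\bibitem[Wooldridge and Zhu(2020)]{wooldridge2020}
J.~M. Wooldridge and Y.~Zhu. Inference in approximately sparse correlated random effects probit models with panel data. \emph{Journal of Business and Economic Statistics}, 38(1), 2020.

\bibitem[Yatracos(1985)]{yatracos1985}
Y.~G. Yatracos. Rates of convergence of minimum distance estimators and Kolmogorov's entropy. \emph{The Annals of Statistics}, 13(2), 1985.

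\end{thebibliography}

\end{document}
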